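# Competitive Distribution Estimation with Structure and Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

Practical estimators of large-alphabet distributions both *generalize*, through a model linking different symbols, and *memorize*, through the counts of individual symbols. Theory has largely treated the two separately. Structural estimators need the model to be nearly correct, while competitive estimators match a genie that must ignore which symbol is which. We give one guarantee that covers both. Our genie knows the distribution, sees the sample, and then picks a rule from an arbitrary class. The rule is described by $b$ bits. It computes each symbol's probability from the symbol's identity, its count, and up to $r$ other sample symbols that it retrieves adaptively. We construct an estimator that uses the same $n$ samples and, for every distribution, exceeds the genie's KL loss by only $\tilde{\mathcal O}((r+1)b/n)$. This rate is optimal up to logarithmic factors. The doubly-competitive bound of Hao and Orlitsky is a special case. Other cases include a polynomial-time estimator that attains this bound together with the structural min-max rates, and an estimator that competes with optimally tuned Kneser–Ney smoothing on every bigram distribution.

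## 1. Introduction

A language model estimates the probability of a phrase from how often it was seen and from what is known about similar phrases. Back-off smoothing (Chen & Goodman, 1999) and retrieval-based models (Khandelwal et al., 2020) both combine these two sources. We ask how well the best combination can be learned when nothing is assumed about the distribution.

### 1.1. Distribution Estimation

Let $p$ be an unknown distribution on $[k]$. We observe $n\ge2$ independent samples and write $N=(N_x)_{x\in[k]}$ for the symbol counts, or *multiplicities*. The loss of a nonnegative vector $q$ is

$$D(p\|q):=\sum_x\Big(p_x\log\frac{p_x}{q_x}-p_x+q_x\Big).$$

This is the KL-divergence when $q$ is a distribution, and normalizing $q$ never increases it. Each summand decreases in $q_x$ up to $p_x$, and then increases with slope at most one. Hence raising coordinates of $q$ by a total of $\delta$ increases the loss by at most $\delta$.

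### 1.2. Previous Works

#### STRUCTURAL

Shape assumptions make large alphabets learnable. Up to logarithmic factors, the min-max $\ell_1$-risk over large alphabets is $(t/n)^{2/5}$ for mixtures of $t$ log-concave distributions, and $(t/n)^{1/3}$ for mixtures of $t$ monotone ones (Chan et al., 2014; Acharya et al., 2017).

**Drawbacks** The benchmark is a fixed distribution of the assumed shape. If individual probabilities depart from that shape, the benchmark is poor, even though the counts carry information about the departures.

#### COMPETITIVE

An estimate is *natural* if symbols with equal counts receive equal probabilities. Building on Acharya et al. (2013), Orlitsky & Suresh (2015) matched the best natural estimate, chosen with knowledge of $p$, up to $\tilde{\mathcal O}(n^{-1/2})$. Hao & Orlitsky (2019) sharpened this to $\tilde{\mathcal O}(D_\Phi/n)$, where $D_\Phi\le\sqrt{2n}$ is the number of distinct positive multiplicities. Han et al. (2025) obtained $\tilde{\mathcal O}(n^{-2/3})$ against the weaker genie that knows only the multiset of probabilities.

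**Drawbacks** These genies cannot use relations between symbols. If $p$ is uniform on the first half of $[n^2]$, every natural estimate loses at least $\log2-o(1)$, while a structural one loses $\tilde{\mathcal O}(1/n)$. Less is known about genies that use such relations. Falahatgar et al. (2020) began a competitive study of $n$-gram smoothing, and Balasundaram & Thangaraj (2026) analyzed the squared error of Good–Turing estimation given a fixed two-set partition.

#### AGGREGATION

A fixed distribution with a $b$-bit description can be matched up to $\mathcal O(b/n)$ in expectation (Yang, 2000; see also Barron & Cover, 1991). Data-dependent candidates are usually compared on held-out samples. In Gaussian models, Stein's identity avoids the holdout for affine estimators (Leung & Barron, 2006; Bellec, 2018) and for coordinate-wise rules with covariates (Ghosh et al., 2025; Chen et al., 2025). The last work also treats Poisson selection rules. The error of a nearest-neighbor classifier can likewise be bounded from its training sample (Devroye & Wagner, 1979; Bax et al., 2019).

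**Drawbacks** Holding out $m$ samples typically costs order $m/n$, and selecting on them costs $b/m$, for a total of at least $\sqrt{b/n}$. Some restriction is needed to dispense with the holdout. When $k$ is of order $n^2$, even the probability of a single data-dependent event may be impossible to estimate (Gastpar et al., 2024b; Feldman et al., 2026a,b).

## 2. New Results

Hao and Orlitsky sought one estimator with the merits of both the structural and the competitive frameworks. In their result, structure reduces the excess loss, but the genie remains natural. We let the genie itself use structure, in any combination with the counts, and determine the price of matching it.

### 2.1. Definitions

**Retrieval** A *search* for $x$ is a deterministic procedure that reads counts $N_y$, $y\ne x$, choosing each $y$ from the previous answers. A read with $N_y>0$ is a *hit*. A family $f=(f_x)_{x\in[k]}$ of real functions on $\{0,1,\dots\}^k$ *retrieves $r$ symbols* if each $f_x(N)$ is determined by $N_x$ and the transcript of a search that has at most $r$ hits on every input.

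Reads that return zero are free, so finding the $r$ observed symbols nearest to $x$, in any geometry, is allowed. Arbitrarily many searches may hit the same symbol. No continuity in the counts is required. For $r=0$, we obtain all functions of $(x,N_x)$.

**Rules and classes** A *rule* is a nonnegative family $h$, and $h(N)$ is its estimate of $p$. A *class* is a finite set $\mathcal H$ of rules with description lengths $b(h)\ge1$ satisfying $\sum_h2^{-b(h)}\le1$.

**General notation** The *spread* of $\mathcal H$ is the least $K\ge1$ such that $h_x(N)\le Kg_x(N)$ for all $g,h\in\mathcal H$ whenever $N_x=0$. It is infinite if there is no such $K$. Let

$$L:=10+\lceil\log(n\min\{k,K\})\rceil .$$

Both $u=\tilde{\mathcal O}(v)$ and $u\lesssim v$ mean $u\le L^Cv$ for an absolute constant $C$. The hidden factor is always polylogarithmic in $nk$, and is independent of $k$ when $K$ is polynomial in $n$.

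### 2.2. Main Results

**Theorem 1.** *Let $\mathcal H$ be any class of rules that retrieve $r$ symbols, and let $\hat p$ be the estimator of Section 5. For every $p$, with probability at least $1-n^{-8}$, all $h\in\mathcal H$ satisfy*

$$D(p\|\hat p)\le D(p\|h(N))+\tilde{\mathcal O}\Big(\frac{(r+1)\,b(h)}{n}\Big).$$

The inequality compares realized losses, has leading constant one, and holds for all rules simultaneously. The genie may therefore choose $h$ after seeing both $p$ and $N$. In particular, a statistic of the whole sample, such as a normalizing constant, can be supplied to the rule as part of its description.

Up to logarithms, using each symbol's own count costs nothing beyond the classical $b/n$. Retrieval multiplies the cost by $r$, and this cannot be avoided.

**Theorem 2.** *For all positive integers $r,b$ with $rb\le n$, there are an alphabet and a class of $2^b$ rules that retrieve $r$ symbols, output distributions, and have spread at most $3$, such that every estimator $\hat q$ satisfies*

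$$\max_p\ \mathbb E\Big[D(p\|\hat q)-\min_hD(p\|h(N))\Big]\ge\frac{rb}{20n}.$$

Both theorems are proved in the supplemental material. Theorem 1 has the following consequences.

**Global competitiveness** We recover the $\tilde{\mathcal O}(D_\Phi/n)$ bound for all alphabet sizes (Corollary 1), and match every finite-dimensional family of functions of a symbol and its count (Corollary 2).

*Example:* Suppose each pair $(x,N_x)$ has $d$ known features. The best log-linear estimate in these features can be matched up to $\tilde{\mathcal O}(d/n)$.

**Local competitiveness** One polynomial-time estimator is doubly competitive and also attains the structural rates (Corollary 3).

*Example:* For mixtures of $t$ log-concave or log-convex distributions, its *total* loss is $\tilde{\mathcal O}((t/n)^{4/5})$. No natural estimator has this property.

**Competitiveness with practical models** Corollaries 4 and 5 cover bigram smoothing and learned retrieval. To our knowledge, these are the first guarantees of this order that hold for every distribution.

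*Example:* For word pairs over a vocabulary of size $V$, Kneser–Ney smoothing with all its weights tuned by the genie can be matched up to $\tilde{\mathcal O}((V+D_\Phi)/n)$, although the alphabet has size $V^2$.

**Outline** Sections 3 and 4 derive the corollaries, and Section 5 defines the estimator.

## 3. Global Competitiveness

Each corollary applies Theorem 1 to a suitable class. Each holds for every $p$ with probability at least $1-n^{-8}$, simultaneously over all the benchmarks it lists.

**Corollary 1.** *There is an estimator such that for all natural distributions $q$,*

$$D(p\|\hat p)\le D(p\|q)+\frac{D_\Phi}{n}\,\mathrm{polylog}(n).$$

*Proof.* A rule lists some multiplicities in $[n]$, each with a value in $\{1,\dots,n^2\}/n^2$. It gives unlisted positive multiplicities the value $1$, and gives multiplicity zero a value in $\{1,\dots,n(n+1)\}/(nk)$. Each entry takes $\mathcal O(\log n)$ bits, and $K\le n(n+1)$.

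If any symbol is unseen, then at least $k/(n+1)$ are, so $q$ gives each of them at most $(n+1)/k$. Rounding $q$ upward therefore yields a rule with $D_\Phi+1$ entries and adds mass at most $2/n$. ∎

Description length can be replaced by dimension. The *pseudo-dimension* of a family of real functions is the VC-dimension of the sets $\{(z,s):f(z)>s\}$.

**Corollary 2.** *Let $\mathcal F$ be a family of functions $[k]\times\{0,\dots,n\}\to[0,1]$ with pseudo-dimension $d\ge1$. There is an estimator such that for all $f\in\mathcal F$ and $q_x:=f(x,N_x)$,*

$$D(p\|\hat p)\le D(p\|q)+\tilde{\mathcal O}(d/n).$$

*Proof.* Round each $f$ upward to multiples of $1/(nk)$, which costs at most $1/n$, and extend it by $1$ to counts above $n$. A rounded function is determined by $(nk)^{\mathcal O(1)}$ threshold comparisons. By Sauer's lemma there are $(nk)^{\mathcal O(d)}$ rounded functions. ∎

## 4. Local Competitiveness

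### 4.1. Ordered Alphabets

For an interval $I$, let $D_\Phi(I)$ be the number of distinct positive multiplicities of its symbols. We call a distribution monotone, log-concave, or log-convex if its support is an interval on which it has that property.

**Corollary 3.** *A single estimator, computable in $\mathrm{poly}(n,k)$ arithmetic operations, has all the following properties.*

*(a) For every partition of $[k]$ into intervals $I_1,\dots,I_t$, and every distribution $q$ that is natural within each interval,*

$$D(p\|\hat p)\le D(p\|q)+\tilde{\mathcal O}\Big(\frac{t+\sum_jD_\Phi(I_j)}n\Big).$$

*(b) If $p$ is a mixture of $t$ distributions, each log-concave or log-convex, then $D(p\|\hat p)=\tilde{\mathcal O}((t/n)^{4/5})$.*

*(c) If $p$ is a mixture of $t$ monotone distributions, then $D(p\|\hat p)=\tilde{\mathcal O}((t/n)^{2/3})$.*

The proof is in the supplemental material. The estimator is told neither $t$ nor which case applies. Part (a) with $t=1$ is the doubly-competitive bound. By Pinsker's inequality, (b) and (c) give the min-max $\ell_1$ rates of Section 1.2 up to logarithms.

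### 4.2. Bigram Smoothing

Let the samples be independent pairs $(y,z)\in[V]^2$, where $y$ is a context and $z$ is the next word. A conditional distribution $q$ has loss

$$D_{\rm c}(p\|q):=\sum_{y,z}p_{yz}\log\frac{p(z|y)}{q(z|y)}.$$

Call $q$ a *rank-$m$ smoother* if, for nonnegative factors,

$$q(z|y)=\sum_{i=1}^m\alpha_i(y)\,\beta_i(z)\,\psi_i(N_{yz}).$$

The factors may depend arbitrarily on $p$ and on the sample. Rank two includes the Jelinek–Mercer, Katz, Witten–Bell, absolute-discounting, and modified Kneser–Ney bigram models (Chen & Goodman, 1999). Higher ranks allow backing off to a low-rank model.

**Corollary 4.** *There is an estimator such that for all $m\le n$ and all rank-$m$ smoothers $q$,*

$$D_{\rm c}(p\|\hat p)\le D_{\rm c}(p\|q)+\tilde{\mathcal O}\big(m(V+D_\Phi)/n\big).$$

*Proof.* The joint distribution $h_{yz}=p(y)q(z|y)$ has the same product form, and $D(p\|h)=D_{\rm c}(p\|q)$. By the chain rule, $D_{\rm c}(p\|\hat p)\le D(p\|\hat p)$. It remains to describe $h$ approximately.

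First specify $m$ and the set $\mathcal M$ of multiplicities that occur. Increase zero factors by an arbitrarily small amount. The functions $\min\{1,\alpha(y)\beta(z)\psi(\mu)\}$ on $[V]^2\times\mathcal M$ with positive factors are a monotone transform of a linear space. Their pseudo-dimension is thus at most $2V+|\mathcal M|$. Round and encode each of the $m$ terms as in Corollary 2. This takes $\tilde{\mathcal O}(m(V+D_\Phi))$ bits and adds mass $\mathcal O(m/n)$. ∎

### 4.3. Retrieval Models

Consider a model whose parameters determine, for each $x$, an ordering of the other symbols and a nonnegative score. The score may depend on $N_x$, and on the first $r$ observed symbols in the ordering together with their counts. Reading the symbols in order is a search with at most $r$ hits, which gives the following.

**Corollary 5.** *If the parameters occupy $b$ bits, the best parameter setting in hindsight can be matched up to $\tilde{\mathcal O}((r+1)b/n)$.*

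The retriever and the predictor can thus be trained together on the sample from which they retrieve. The orderings need not come from a metric.

## 5. The Estimator

**Intuition** Put $\lambda_x=np_x$. To compare rules we must estimate sums $\sum_x\lambda_xf_x(N)$, where $f$ is the log-ratio of two estimates. For $Z\sim\mathrm{Poi}(\lambda)$, the Good–Turing identity states that $\lambda\,\mathbb Ef(Z)=\mathbb E[Zf(Z-1)]$. Write

$$mf(m-1)=mf(m)-m\big(f(m)-f(m-1)\big).$$

The first term is the empirical estimate, and the second corrects its bias. The correction is too noisy when $m$ is large and $f$ is irregular, so we smooth it over roughly $\sqrt m$ neighboring counts. Smoothing across multiplicities was used by Acharya et al. (2013) and Hao & Orlitsky (2019). Chen et al. (2025) use a Gaussian analogue based on the sinc kernel.

The resulting error grows with the distance between the two rules. So does the gain from averaging them, and we use the gain to pay for the error. This step combines the star, $Q$-aggregation, and midpoint methods (Audibert, 2007; Lecué & Rigollet, 2014; Kanade et al., 2024).

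**Details** For an integer $w\ge1$, let $A_w(\omega):=\big|\frac1w\sum_{j=0}^{w-1}e^{ij\omega}\big|^4$. Define a real, finitely supported sequence $d_w$ by

$$\sum_{j\in\mathbb Z}d_w(j)e^{ij\omega}=(1-e^{i\omega})\big(1-(1-A_w(\omega))^L\big).$$

With $w(\mu):=\max\{1,\lfloor\sqrt\mu/L^2\rfloor\}$, set

$$Gf(m):=mf(m)-m\sum_{\mu\ge0}f(\mu)\,d_{w(\mu)}(m-\mu).$$

For a family $f$, the quantity $Gf_x$ is obtained by applying $G$ to the argument $N_x$ with the other counts fixed.

Next we clip the rules. Project $nh_x(N)$ onto the interval

$$\{s\ge0:\ |\sqrt s-\sqrt{N_x}|\le5\sqrt L\}.$$

Then, if necessary, raise the result to $1/k$ when $N_x=0$, and to $1/n$ when $N_x>0$. Call this value $\theta^h_x(N)$, and let $\theta^{g,h}:=(\theta^g+\theta^h)/2$.

The estimated loss of a positive family $\theta$ is

$$\hat{\mathcal L}(\theta):=\sum_x\big(\theta_x-G\log\theta_x\big).$$

Let $\kappa:=(r+1)L^{C_0}$ for a sufficiently large absolute constant $C_0$, and compute

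$$\hat g\in\arg\min_{h\in\mathcal H}\ \hat{\mathcal L}(\theta^h)+5\kappa\,b(h),$$

$$\hat h\in\arg\min_{h\in\mathcal H}\ \tfrac12\hat{\mathcal L}(\theta^{\hat g,h})+\tfrac14\hat{\mathcal L}(\theta^h)+\kappa\,b(h).$$

The estimate $\hat p$ is $\theta^{\hat g,\hat h}(N)$, normalized to sum to one.

## 6. Future Directions

We have not optimized the power of $L$, and for a general class the two minimizations may be expensive. Near-linear time, which Hao and Orlitsky achieve for the natural genie, remains open for Corollary 3. We also do not know whether the estimator can adapt to $r$, or whether its dependence on $\min\{k,K\}$ is necessary.

Our bound charges for totals over large sets of symbols through the description length. If every prediction could query a few such totals at polylogarithmic cost, the term $V/n$ would disappear for count-based smoothers with few parameters.

## References

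Acharya, J., Jafarpour, A., Orlitsky, A., and Suresh, A. T. Optimal probability estimation with applications to prediction and classification. *COLT*, 2013.

Acharya, J., Diakonikolas, I., Li, J., and Schmidt, L. Sample-optimal density estimation in nearly-linear time. *SODA*, 2017.

Audibert, J.-Y. Progressive mixture rules are deviation suboptimal. *NeurIPS*, 2007.

Balasundaram, H. and Thangaraj, A. Distribution estimation with side information. arXiv:2601.08535, 2026.

Barron, A. and Cover, T. Minimum complexity density estimation. *IEEE Trans. Inf. Theory*, 1991.

Bax, E., Weng, L., and Tian, X. Speculate-correct error bounds for k-nearest neighbor classifiers. *Machine Learning*, 2019.

Bellec, P. Optimal bounds for aggregation of affine estimators. *Ann. Statist.*, 2018.

Chan, S., Diakonikolas, I., Servedio, R., and Sun, X. Efficient density estimation via piecewise polynomial approximation. *STOC*, 2014.

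Chen, J., Lei, L., Sudijono, T., Sun, L., and Xie, T. Compound selection decisions: An almost SURE approach. arXiv:2511.11862, 2025.

Chen, S. F. and Goodman, J. An empirical study of smoothing techniques for language modeling. *Computer Speech & Language*, 1999.

Coretti, S., Dodis, Y., Guo, S., and Steinberger, J. Random oracles and non-uniformity. *EUROCRYPT*, 2018.

Devroye, L. and Wagner, T. Distribution-free inequalities for the deleted and holdout error estimates. *IEEE Trans. Inf. Theory*, 1979.

Falahatgar, M., Ohannessian, M., Orlitsky, A., and Pichapati, V. Towards competitive n-gram smoothing. *AISTATS*, 2020.

Feldman, V., Kale, S., Raman, V., Talwar, K., and Tewari, A. A unified framework for probability estimation of data-dependent events. arXiv:2610.41244, 2026a.

Feldman, V., Kale, S., Majid, M., and Talwar, K. Data-dependent probability estimation via sample amplification. arXiv:2611.28399, 2026b.

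Gastpar, M., Nachum, I., Shafer, J., and Weinberger, T. Fantastic generalization measures are nowhere to be found. *ICLR*, 2024a.

Gastpar, M., Nachum, I., Shafer, J., and Weinberger, T. Which algorithms have tight generalization bounds? Preprint, 2024b.

Ghosh, S., Ignatiadis, N., Koehler, F., and Lee, A. Stein's unbiased risk estimate and Hyvärinen's score matching. Preprint, 2025.

Good, I. J. and Toulmin, G. H. The number of new species, and the increase in population coverage, when a sample is increased. *Biometrika*, 1956.

Han, Y., Niles-Weed, J., Shen, Y., and Wu, Y. Besting Good–Turing: Optimality of non-parametric maximum likelihood for distribution estimation. arXiv:2509.07355, 2025.

Hao, Y. and Orlitsky, A. Doubly-competitive distribution estimation. *ICML*, 2019.

Kanade, V., Rebeschini, P., and Vaškevičius, T. Exponential tail local Rademacher complexity risk bounds without the Bernstein condition. *JMLR*, 2024.

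Khandelwal, U., Levy, O., Jurafsky, D., Zettlemoyer, L., and Lewis, M. Generalization through memorization: Nearest neighbor language models. *ICLR*, 2020.

Lecué, G. and Rigollet, P. Optimal learning with Q-aggregation. *Ann. Statist.*, 2014.

Leung, G. and Barron, A. Information theory and mixing least-squares regressions. *IEEE Trans. Inf. Theory*, 2006.

Orlitsky, A. and Suresh, A. T. Competitive distribution estimation: Why is Good–Turing good. *NeurIPS*, 2015.

Shamir, A. How to share a secret. *Commun. ACM*, 1979.

Unruh, D. Random oracles and auxiliary input. *CRYPTO*, 2007.

Yang, Y. Mixing strategies for density estimation. *Ann. Statist.*, 2000.

# Supplemental Material

Below, $C$ and $c$ denote positive absolute constants whose values may change.

## A. A Tail Inequality for Adaptive Sums

In this section the $N_x$ are arbitrary independent nonnegative integer variables. Put $\pi_x:=\Pr(N_x>0)$ and $\pi(S):=\sum_{x\in S}\pi_x$, and assume $\pi([k])\le n$. Call a function $a$ of $N_x$ *tame* if

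$$|a|\le1,\qquad|a(0)|\le\pi_x,\qquad\mathbb E\big[a(N_x)+a(N_x)^2\big]\le0 .$$

Multiplication by a constant in $[0,1]$ preserves tameness.

**Lemma 1.** *Suppose $\xi$ retrieves $r$ symbols, and each $\xi_x$ is a tame function of $N_x$ for every value of the other counts. Then*

$$\mathbb E\exp\Big(\frac{c\sum_x\xi_x}{(r+\log n)\log n}\Big)\le C.$$

The difficulty is that one observed symbol, or one empty region, may influence every term. We expose such shared information first. This is related in spirit to presampling in cryptography (Unruh, 2007; Coretti et al., 2018), where a product of advice length and query count also appears.

*Proof.* If an adaptive procedure reads a set $Q$ and finds $H$ hits, then

$$\mathbb Ee^{H-2\pi(Q)}\le1,\qquad\mathbb Ee^{\pi(Q)/2-H}\le1.\tag{1}$$

Indeed, each new read multiplies either quantity by a factor of conditional mean at most one. We also use the fact that, given the transcript, the unread counts are independent with their original laws.

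**Step 1: Fixed empty sets.** Consider

$$Z=\sum_xa_x(N_x)I_x,\qquad I_x:=\mathbb 1\{N_y=0\text{ for all }y\in S_x\},$$

where the $a_x$ are fixed tame functions, $x\notin S_x$, and $\pi(S_x)\le1/8$. We show that for every $t\ge1$,

$$\Pr(Z>Ct\log n)\le3e^{-t}.\tag{2}$$

Integrating this tail gives $\mathbb Ee^{cZ/\log n}\le C$.

Let $v_x:=-\mathbb Ea_x$, so that $\mathbb Ea_x^2\le v_x\le\min\{1,2\pi_x\}$. We reveal counts in rounds. Call $x$ *alive* if it is unrevealed and no revealed member of $S_x$ is a hit. At any time, define

$$V:=\sum_{x\text{ alive}}v_x,\qquad\ell_y:=\sum_{x\text{ alive}:\ y\in S_x}v_x .$$

Then $\sum_y\pi_y\ell_y\le V/8$. If $V\le1$, stop. Otherwise reveal all unrevealed $y$ with $\ell_y>V/(8t)$, a set of $\pi$-mass at most $t$. Begin another round only if this has at least halved $V$.

Initially $V\le2n$, so the final revealed set $A$ has $\pi(A)\le t(2+\log_2n)$. By (1) and tameness, the terms with $x\in A$ sum to at most $3\pi(A)+t$, except with probability $e^{-t}$. Among the other terms, only the alive ones can be nonzero.

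Condition on the revealed counts, and use the final values of $V$ and $\ell_y$. Either $V\le1$, or $\ell_y\le V/(4t)$ for all $y\notin A$. The alive terms sum to $Y-V+F$, where

$$Y:=\sum_{x\text{ alive}}(a_x+v_x)I_x,\qquad F:=\sum_{x\text{ alive}}v_x(1-I_x)\le\sum_{y\notin A}\ell_y\mathbb 1\{N_y>0\}.$$

If $V>1$, the inequality $e^z-1\le2z$ on $[0,1]$ gives $\mathbb Ee^{4tF/V}\le e^t$. If $V\le1$, then $F\le1$. In both cases, $F\le V/2+1$ except with probability $e^{-t}$.

To bound $Y$, let $U$ be a uniformly random subset of the unrevealed symbols. Let $s_x:=(-1)^{H_x}$, where $H_x$ is the number of hits in $S_x\setminus(A\cup U)$. This is the alternating sign of Good & Toulmin (1956). For alive $x$ we have $\mathbb E_Us_x=I_x$. Since $x\notin S_x$,

$$Y=\mathbb E_UY_U,\qquad Y_U:=2\sum_{x\in U\text{ alive}}s_x(a_x+v_x).$$

Given $U$ and the counts outside it, the variables $s_x(a_x+v_x)$ are independent, centered, bounded by $2$, and have variance at most $v_x$. Using $e^z\le1+z+z^2$ for $|z|\le1$, we get $\mathbb Ee^{Y_U/8}\le e^{V/16}$. By Jensen's inequality the same bound holds for $Y$. Thus $Y\le V/2+8t$ except with probability $e^{-t}$.

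Outside the three exceptional events, $Y-V+F\le8t+1$, and (2) follows.

**Step 2: Short searches.** Let $Q_x$ be the set read by the search for $x$. Suppose $R\ge\max\{r,1\}$, and $\xi_x=0$ whenever $\pi(Q_x)>R$. We show that

$$\mathbb E\exp\Big(\frac{c\sum_x\xi_x}{R\log n}\Big)\le C.\tag{3}$$

Let $T$ contain each symbol independently with probability $\varepsilon:=1/(18R)$. Let $E_x$ be the event that no hit of the search for $x$ lies in $T$ and that $\pi(Q_x\cap T)\le1/8$. Its probability $\gamma_x$ over $T$ depends only on the transcript. When $\pi(Q_x)\le R$, Markov's inequality gives $\gamma_x\ge1-\varepsilon r-8\varepsilon R\ge1/2$. Set

$$Z_T:=\sum_{x\in T:\ \pi(Q_x)\le R}\frac{\mathbb 1_{E_x}\,\xi_x}{2\gamma_x}.$$

Since $x\notin Q_x$, we have $\mathbb E_TZ_T=(\varepsilon/2)\sum_x\xi_x$.

Fix $T$ and the counts outside $T$. For $x\in T$, simulate its search by answering zero to every read in $T$, and let $S_x$ be the set of those reads. If $S_x$ contains no actual hit, the simulated transcript is the true one. Otherwise the true search has a hit in $T$, and $E_x$ fails. Terms with $\pi(S_x)>1/8$ vanish in either case.

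Therefore $Z_T$ has the form treated in Step 1. Here $a_x$ is $\xi_x$ at the simulated transcript, multiplied by a constant in $[0,1]$. Averaging the bound of Step 1 and applying Jensen's inequality over $T$ proves (3).

**Step 3: Arbitrary searches.** Let $R:=8r+8+4\log(4n)$ and $\beta:=c/(R\log n)$, with $c$ small enough for (3) and for $\beta\le1/4$. Put $u_x:=\mathbb 1\{N_x>0\}+\pi_x$ and $u(A):=\sum_{x\in A}u_x$. Note that $\xi_x\le u_x\le2$.

For a sequence $x_1,\dots,x_m$, define $A_0:=\emptyset$ and $A_j:=A_{j-1}\cup\{x_j\}\cup Q_{x_j}$. Call the sequence a *chain* if, for every $j$,

$$x_j\notin A_{j-1}\quad\text{and}\quad\pi(Q_{x_j}\setminus A_{j-1})>R.$$

Its weight is $W:=\prod_ju_{x_j}$, and we write $A:=A_m$. A chain is *terminal* if the symbols $x$ that extend it satisfy $\sum u_x\le1$.

For every $N$, the terminal chains have total weight at least one. To see this, start from the empty chain, of weight one, and repeatedly replace a nonterminal chain by all its one-step extensions. The total weight never decreases, and chains have length at most $k$.

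Every terminal chain satisfies

$$\sum_x\xi_x\le u(A)+1+Z_A,\qquad Z_A:=\sum_{x\notin A}\xi_x\,\mathbb 1\{\pi(Q_x\setminus A)\le R\}.$$

Consequently,

$$e^{\beta\sum_x\xi_x}\le\sum_{\text{chains}}We^{\beta(u(A)+1+Z_A)}.$$

For a fixed sequence, reveal its symbols and run their searches. This determines $A$, $W$, $u(A)$, and whether the sequence is a chain. Given this information, (3) applies to $Z_A$. Hence

$$\mathbb Ee^{\beta\sum_x\xi_x}\le C\sum_{m\ge0}\Sigma_m,\qquad\Sigma_m:=\mathbb E\sum_{\text{chains of length }m}We^{\beta u(A)}.$$

Condition on the information revealed by a chain. Take $x\notin A$, and put $X:=\pi(Q_x\setminus A)$. By (1), $\mathbb Ee^{X/2}\le e^r$. The variable $u_x$ is independent of $X$ and has mean $2\pi_x$. Extending the chain by $x$ increases $u(A)$ by at most $2+r+X$, and

$$\sum_{x\notin A}\mathbb E\big[u_x\mathbb 1\{X>R\}e^{\beta(2+r+X)}\big]\le2ne^{2+2r-R/4}=\tfrac12 .$$

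Thus $\Sigma_{m+1}\le\Sigma_m/2$. Since $\Sigma_0=1$, the lemma follows. ∎

## B. Accuracy of the Loss Estimate

We now use Poisson sampling, so the $N_x\sim\mathrm{Poi}(\lambda_x)$ are independent and $\sum_x\lambda_x=n$.

First consider one count $Z\sim\mathrm{Poi}(\lambda)$ with $\lambda\le n$, and let $\pi:=1-e^{-\lambda}\ge\min\{1,\lambda\}/2$. Call $m$ *typical* if $|\sqrt m-\sqrt\lambda|\le5\sqrt L$, and let $\chi(m)$ be the indicator of this property. Then

$$\Pr(\chi(Z)=0)\le2\min\{1,\lambda\}e^{-25L}.\tag{4}$$

For $\lambda\ge1$, this is the Chernoff bound combined with $m\log(m/\lambda)-m+\lambda\ge(\sqrt m-\sqrt\lambda)^2$. For $\lambda<1$, atypical counts exceed $25L$, and $\Pr(Z\ge m)\le\lambda^m/m!$.

**Lemma 2.** *Suppose $|f(m)|\le(1+m)^{-1/2}$ for all $m$, and let $\Delta:=(Gf-\lambda f)\chi$. Then*

1. *$|\Delta|\lesssim1$ and $|\Delta(0)|\lesssim\pi$;*
2. *$\mathbb E\Delta(Z)^2\lesssim\lambda\,\mathbb E[f(Z)^2\chi(Z)]+\pi/n$;*
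3. *$|\mathbb E\Delta(Z)|\lesssim\pi/n$.*

*Proof.* By linearity, we may treat separately functions supported on $\mu<4L^4$ and on $\mu\ge4L^4$. By (4), for the second claim it suffices to show $\mathbb E\Delta(Z)^2\lesssim\lambda\,\mathbb Ef(Z)^2$.

*Small counts.* Here $w(\mu)=1$, and the only nonzero entries of $d_1$ are $d_1(0)=1$ and $d_1(1)=-1$. Hence $Gf(m)=mf(m-1)$, with $Gf(0)=0$. It follows that $|Gf|\lesssim1$ and

$$\mathbb E\,Gf(Z)^2=\lambda\,\mathbb E[(Z+1)f(Z)^2]\lesssim\lambda\,\mathbb Ef(Z)^2 .$$

The function $\lambda f\chi$ vanishes unless $\lambda\lesssim1$, and in that case $\lambda\lesssim\pi$. This proves the first two claims. The third follows from (4), because $Gf-\lambda f$ has mean zero and magnitude $\lesssim n$.

*Large counts.* Let $w=w(\mu)\ge2$. The polynomial $A_w$ has degree $2(w-1)$, so $d_w$ is supported on $|j|\le2Lw\le2\sqrt\mu/L$. On the fundamental period centered at zero,

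$$0\le1-(1-A_w)^L\le LA_w\le L\min\{1,C(w\omega)^{-4}\}.$$

Since $|1-e^{i\omega}|\le|\omega|$, Fourier inversion gives $|d_w(j)|\le CL/w^2\lesssim1/\mu$.

Write $m\sim\mu$ if $m$ is typical, $\mu\ge4L^4$, and $|m-\mu|\le2\sqrt\mu/L$. In that case, every integer $j$ between $m$ and $\mu$ satisfies $|\sqrt j-\sqrt\lambda|\le6\sqrt L$. Hence $\sqrt j$ and $\sqrt\lambda$ lie in $[0.9\sqrt\mu,1.1\sqrt\mu]$, and $|\log(j/\lambda)|\le14\sqrt{L/\mu}$. Consecutive Poisson probabilities have ratio $\lambda/j$, so

$$\Pr(Z=m)\le e^{28/\sqrt L}\Pr(Z=\mu).\tag{5}$$

Each $m$ is related to $\mathcal O(\sqrt\lambda)$ values of $\mu$, and conversely. For typical $m$,

$$|\Delta(m)|=\Big|(m-\lambda)f(m)-m\sum_\mu f(\mu)d_{w(\mu)}(m-\mu)\Big|\lesssim\sqrt\lambda\,|f(m)|+\sum_{\mu:\,m\sim\mu}|f(\mu)|\lesssim1 .$$

Also $\Delta(0)=0$, which completes the first claim. By Cauchy–Schwarz,

$$\Delta(m)^2\lesssim\lambda f(m)^2+\sqrt\lambda\sum_{\mu:\,m\sim\mu}f(\mu)^2 .$$

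Taking expectations and applying (5) gives the second claim.

For the third, set $f(\mu)=0$ for $\mu>4\lambda$, which leaves $\Delta$ unchanged. We may assume $\lambda\ge1$, as otherwise $f$ now vanishes. We then have $|Gf-\lambda f|\lesssim n$ everywhere. By (4), it suffices to bound

$$\mathbb E\,Gf(Z)-\lambda\,\mathbb Ef(Z)=\lambda\sum_\mu f(\mu)\,\mathbb E\big[(d_1-d_{w(\mu)})(Z+1-\mu)\big],\tag{6}$$

where the equality follows from the Good–Turing identity.

The Fourier series of $d_1-d_w$ is $(1-e^{i\omega})(1-A_w)^L$. The function $A_w$ is the characteristic function of a symmetric variable with variance at most $w^2/3$, so $1-A_w\le w^2\omega^2/6$. On the fundamental period, $|\mathbb Ee^{i\omega Z}|\le e^{-\lambda\omega^2/5}$. Since $w^2\le4\lambda/L^4$, each expectation on the right of (6) has magnitude at most

$$2\max_{z\ge0}(w^2z/6)^Le^{-\lambda z/5}=2\Big(\frac{5Lw^2}{6e\lambda}\Big)^L\le2e^{-6L}.$$

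Thus (6) has magnitude at most $8\lambda^2e^{-6L}\lesssim\pi/n$. ∎

**Lemma 3.** *Let $f$ retrieve $r$ symbols and satisfy $|f_x(N)|\le(1+N_x)^{-1/2}$ everywhere. Let $0<\eta\le1$ and $t\ge1$. Except with probability $e^{-t}$, either some count is atypical or*

$$\Big|\sum_x(Gf_x-\lambda_xf_x)\Big|\le\eta\sum_x\lambda_xf_x^2+\tilde{\mathcal O}\Big(\frac{(r+1)t}\eta\Big).$$

*Proof.* Fix a sign, and let

$$\zeta_x:=\big(\pm(Gf_x-\lambda_xf_x)-\eta\lambda_xf_x^2\big)\chi_x,$$

where $\chi_x$ indicates that $N_x$ is typical. The search for $x$ does not read $N_x$, so $\zeta$ also retrieves $r$ symbols.

Fix the counts other than $N_x$, and put $v:=\lambda_x\mathbb E[f_x^2\chi_x]$. The quantity $\lambda_xf_x^2\chi_x$ is $\lesssim1$, and is $\lesssim\pi_x$ when $N_x=0$. Together with Lemma 2, this gives a number $M=L^{C}$ such that

$$|\zeta_x|\le M,\qquad|\zeta_x(0)|\le M\pi_x,\qquad\mathbb E\zeta_x\le-\eta v+\frac{M\pi_x}n,\qquad\mathbb E\zeta_x^2\le M\Big(v+\frac{\pi_x}n\Big).$$

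Set $\xi_x:=\eta\zeta_x/(8M)-\pi_x/(2n)$. It satisfies the two magnitude bounds in the definition of tameness, and

$$\mathbb E[\xi_x+\xi_x^2]\le-\frac{\eta^2v}{8M}+\frac{\eta^2v}{32M}+\frac{\pi_x}n\Big(\frac18-\frac12+\frac1{32}+\frac1{2n}\Big)\le0 .$$

By Lemma 1 and Markov's inequality, $\sum_x\xi_x\lesssim(r+1)t$ except with probability $e^{-t}/2$. Finally, $\sum_x\zeta_x\le(8M/\eta)(\sum_x\xi_x+1/2)$. Applying this to both signs proves the lemma. ∎

## C. Proof of Theorem 1

Define the true loss

$$\mathcal L(\theta):=\sum_x\big(\theta_x(N)-\lambda_x\log\theta_x(N)\big).$$

It differs from $nD(p\|\theta(N)/n)$ by a quantity that does not depend on $\theta$. For $g,h\in\mathcal H$, let $u_x:=\log(\theta_x^h/\theta_x^g)$. The gain from averaging the two rules is

$$J(g,h):=\tfrac12\mathcal L(\theta^g)+\tfrac12\mathcal L(\theta^h)-\mathcal L(\theta^{g,h})=\sum_x\lambda_x\log\cosh(u_x/2)\ge0 .$$

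**Uniform comparison** The family $u$ retrieves $2r$ symbols. Clipping bounds it as follows.

- If $N_x=0$, then $|u_x|\le\log\min\{K,25Lk\}$.
- If $1\le N_x\le100L$, then $|u_x|\le\log(225Ln)$.
- If $N_x>100L$, then $|u_x|\le C\sqrt{L/N_x}$.

Hence $|u_x|\lesssim(1+N_x)^{-1/2}$. In particular $|u_x|\lesssim1$, so $u_x^2\lesssim\log\cosh(u_x/2)$. Moreover, $|\log(\theta_x^{g,h}/\theta_x^g)|\le|u_x|$.

Apply Lemma 3 to these two log-ratios, each divided by a fixed power of $L$. Take $t=b(g)+b(h)+10L$, and let $\eta$ be a sufficiently small inverse power of $L$. For large enough $C_0$, a union bound and (4) show that, except with probability $2e^{-10L}+2ne^{-25L}$, all counts are typical and

$$\big|(\hat{\mathcal L}-\mathcal L)(\theta)-(\hat{\mathcal L}-\mathcal L)(\theta^g)\big|\le\tfrac14J(g,h)+\kappa\big(b(g)+b(h)\big)\tag{7}$$

for all $g,h\in\mathcal H$ and both $\theta\in\{\theta^h,\theta^{g,h}\}$.

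A sample of size $n$ is a Poisson sample conditioned on $\sum_xN_x=n$, an event of probability at least $1/(e\sqrt n)$. So the same conclusions hold for $n$ samples with probability at least $1-n^{-8}$. The rest of the proof is deterministic.

**The two minimizations** Abbreviate $J(h):=J(\hat g,h)$, and define

$$A(h):=\mathcal L(\theta^h)-\mathcal L(\theta^{\hat g}),\qquad B(h):=\mathcal L(\theta^{\hat g,h})-\mathcal L(\theta^{\hat g})=\tfrac12A(h)-J(h),$$

$$W(h):=\tfrac12B(h)+\tfrac14A(h)=\tfrac12A(h)-\tfrac12J(h).$$

Define $\hat A$ and $\hat W$ in the same way from $\hat{\mathcal L}$. By (7), both $|\hat A-A|$ and $|\hat W-W|$ are at most $J(h)/4+\kappa(b(\hat g)+b(h))$.

We have $B=W-J/2$, and $\hat h$ minimizes $\hat W+\kappa b$. Therefore, for every $h$,

$$\begin{aligned}B(\hat h)&\le\hat W(\hat h)+\kappa b(\hat h)+\kappa b(\hat g)\\&\le\hat W(h)+\kappa b(h)+\kappa b(\hat g)\\&\le\tfrac12A(h)-\tfrac14J(h)+2\kappa b(h)+2\kappa b(\hat g).\end{aligned}$$

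The choice of $\hat g$ gives $\hat A(h)\ge5\kappa(b(\hat g)-b(h))$, and hence

$$2\kappa b(\hat g)\le\tfrac12A(h)+\tfrac18J(h)+3\kappa b(h).$$

Combining the two bounds yields $B(\hat h)\le A(h)+5\kappa b(h)$, that is,

$$\mathcal L(\theta^{\hat g,\hat h})\le\mathcal L(\theta^h)+5\kappa b(h).$$

**Removing the clipping** Since all counts are typical, each clipping interval contains $\lambda_x$. Projection onto it therefore does not increase the loss. The floors add a total of at most $k\cdot\frac1k+n\cdot\frac1n=2$, and normalization does not increase the loss. Thus

$$D(p\|\hat p)\le D(p\|h(N))+\frac{5\kappa b(h)+2}n.\qquad∎$$

## D. Proof of Theorem 2

The construction is based on secret sharing (Shamir, 1979). Related linear-algebraic examples were used by Gastpar et al. (2024a) to limit error estimation. We use all thresholds up to $r$ at once, so that each undersampled block is exactly one observation short of revealing a secret.

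**The distributions** Let $\mathbb F$ be a finite field of even order $z\ge2r$, and let $\sigma:\mathbb F\to\{\pm1\}$ take each value equally often. The alphabet is $\{*\}\cup([b]\times\mathbb F\times\mathbb F^r)$. We say that the symbol $(j,i,v)$ lies in *block* $j$ at *position* $i$.

For $j\le b$ and $s\le r$, draw independent uniformly random polynomials $P_{j,s}$ of degree less than $s$. With $\rho:=r/(2n)$, give probability $\rho/z$ to each symbol

$$\big(j,\ i,\ (P_{j,1}(i),\dots,P_{j,r}(i))\big).$$

Give the remaining mass to $*$.

Under this prior, the expected KL loss is minimized by the posterior mean $\bar p$. The posterior is uniform on the polynomials consistent with the sample. Suppose $m$ distinct positions of block $j$ were observed.

- If $m\ge r$, then $\bar p=p$ on the whole block.
- If $m<r$, then $\bar p=p$ at the observed positions. At an unobserved position $i$, it spreads mass $\rho/z$ uniformly over the vectors $v$ with $v_s=P_{j,s}(i)$ for $s\le m$.

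**The rules** Suppose $m<r$, and let $i_0$ be the first unobserved position of the block in some fixed order. For $x=(j,i,v)$ with $i$ unobserved, let $P$ be the polynomial of degree at most $m$ that agrees with the observed $(m+1)$st coordinates and has $P(i)=v_{m+1}$. Set $\tau(x):=\sigma(P(i_0))$. For all other symbols, set $\tau(x):=0$.

For $a\in\{\pm1\}^b$, define $h^a_*:=1-b\rho$ and

$$h^a_x:=\bar p_x\big(1+a_j\tau(x)/2\big)\qquad\text{for }x\text{ in block }j.$$

The map $v_{m+1}\mapsto P(i_0)$ is a bijection, so each $h^a$ is a distribution.

To compute $h^a_x$, scan the other symbols of the block of $x$, stopping at $r$ hits. Either these hits determine all the block's polynomials, or the scan and $N_x$ reveal all the block's counts. When the transcript and $N_x$ cannot arise from any of our distributions, let every rule output zero. The rules thus retrieve $r$ symbols and have spread at most $3$.

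**The genie's gain** In a block with $m<r$, all symbols of positive probability at unobserved positions share the sign $\sigma(P_{j,m+1}(i_0))$. Their total mass is at least $\rho/2$. Choosing $a_j$ to be this sign improves on $\bar p$ by at least $(\rho/2)\log(3/2)$.

Each block receives $r/2$ samples in expectation, so $m<r$ with probability at least $1/2$. Averaged over the prior, the excess loss of any estimator is therefore at least

$$\frac{b\rho}4\log\frac32\ge\frac{rb}{20n}.\qquad∎$$

For this class, the estimator of Section 5 satisfies $\hat p_x\ge h_x/(3n(2n+2))$ for every rule $h$ and every possible sample. Its excess loss is thus always $\mathcal O(\log n)$, and the bound of Theorem 1 also holds in expectation.

## E. Proof of Corollary 3

Let $\Gamma$ be the set of positive multiples of $1/(nk)$ up to $4$. A rule partitions $[k]$ into intervals, and on each interval takes one of two forms:

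- an affine function of $x$ with endpoint values in $\Gamma$;
- a table that assigns values in $\Gamma$ to some multiplicities in $\{0,\dots,n\}$, and the value $1$ to all others.

We charge $C\log(nk)$ bits per interval and per table entry. These rules have $r=0$.

**Computation** Both objectives in Section 5, including their penalties, are sums over the intervals. For a given interval there are $\mathrm{poly}(n,k)$ affine candidates. For a table, the linearity of $G$ makes the objective a sum of terms that each involve one entry, so the entries can be optimized separately. Dynamic programming then finds the best partition.

**Part (a)** Round $q$ upward into $\Gamma$. This adds mass at most $1/n$ and uses at most $1+D_\Phi(I_j)$ entries on $I_j$.

**Part (b)** We may assume $t\le cn$, since otherwise the constant rule $1/k$, whose loss is at most $\log k$, suffices. Let $\varepsilon:=(t/n)^{2/5}$ and $H:=1+\log(nk)$.

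Let $\varphi$ be one component multiplied by its mixture weight. The set $\{\varphi\ge1/(nk)\}$ consists of at most two intervals, on which $\log\varphi$ varies by at most $H$. Split each of them dyadically from both ends into $\mathcal O(H)$ blocks. Each block is either a single point or has length $\ell$ at most its distance from either end.

On a block of length $\ell$, concavity or convexity implies that the slopes of $\log\varphi$ are monotone and have magnitude at most $H/\ell$. With $\delta:=\sqrt\varepsilon/H$, cut the block into $\mathcal O(1/\delta)$ pieces, each of length at most $\delta\ell$ and with slope variation at most $\delta H/\ell$. On each piece, $\log\varphi$ is within $\delta^2H\le\varepsilon$ of its chord, and the chord varies by at most $\delta H=\sqrt\varepsilon$. So on that piece, $\varphi$ is within a factor $1\pm\mathcal O(\varepsilon)$ of an affine function.

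Where $\varphi<1/(nk)$, approximate it by zero. The common refinement for all $t$ components has $\tilde{\mathcal O}(t/\sqrt\varepsilon)$ intervals. Sum the approximations, multiply by $1+\mathcal O(\varepsilon)$, add $t/(nk)$, and round the endpoint values upward. The resulting rule $h$ satisfies

$$p_x\le h_x\le(1+\mathcal O(\varepsilon))p_x+\frac{t+1}{nk}.$$

By the properties of the loss in Section 1.1, $D(p\|h)\le\mathcal O(\varepsilon^2)+(t+1)/n$. Theorem 1 now gives

$$D(p\|\hat p)\lesssim\varepsilon^2+\frac t{n\sqrt\varepsilon}\lesssim(t/n)^{4/5}.$$

**Part (c)** Again assume $t\le cn$. For a monotone component, the set $\{\varphi\ge1/(nk)\}$ splits into $\mathcal O(H/\varepsilon)$ intervals on which $\varphi$ varies by a factor of at most $e^\varepsilon$. The same construction gives $D(p\|\hat p)\lesssim\varepsilon^2+t/(n\varepsilon)$. Taking $\varepsilon=(t/n)^{1/3}$ completes the proof. ∎
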